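# The Price of Block Means: Near-Tight Lower Bounds for Block-Wise Learning Rates in Convex Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAdamW shares one second-moment mean per block of $m$ parameters, on the ground that one learning rate per Hessian block is enough. We determine the worst-case cost of this principle. We consider convex clients that are $L$-smooth in the $\ell_\infty$ norm, with a minimizer in $[-D,D]^d$, exact gradients and full participation. We allow every method that combines gradients with one coefficient per block. After $R$ rounds of $K$ local steps, and with at least $320KR$ blocks, the minimax error is

$$LD^2\min\Big\{1,\ \frac{m}{R^2}+\frac{m}{KR}\Big\}$$

up to logarithmic factors. Both terms exceed the earlier lower bounds by a factor $m$. The first holds for two clients with unlimited local computation and unlimited messages. For $R\le m/4$ it holds even when the Hessian is exactly block-diagonal. The second holds for identical clients. The published FedAdamW also refreshes its second moment coordinate-wise within a round, which places it outside our class. A separate example shows that its worst-case error is at least $LD^2/2$ whenever its hyperparameters are fixed without a bound on the client gradients.

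## 1 Introduction

Adaptive optimizers are increasingly used for local training in **federated learning (FL)**, but sharing their second moments doubles each upload. **FedAdamW** (Liu et al. 2025) avoids this cost by sending only the mean of each parameter block. Its justification comes from Adam-mini (Zhang et al. 2024): Transformer Hessians are nearly block-diagonal, so a single learning rate should serve a whole block.

The convergence theorem of Liu et al. cannot test this claim. It is stated in the Euclidean norm, and its rate does not involve the partition. AdamW is instead tied to the $\ell_\infty$ norm, because decoupled weight decay acts as a box constraint (Xie and Li 2024). We therefore ask: *in this geometry, how fast can any federated method with block-wise learning rates converge?*

A block of the box $[-D,D]^d$ fits in a Euclidean ball of radius $\sqrt mD$. Replacing the box by these balls costs a factor $m$ in the error. One might expect this conversion to be loose, since $\ell_\infty$-smoothness is much stronger than Euclidean smoothness. For quadratics on one block it is indeed loose. We show that for general convex losses it is tight up to logarithms.

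**Our contributions** are as follows. They concern the setting described in the abstract.

- **A communication lower bound.** For $R\le d/10$, every block-wise method has error $\tilde\Omega(LD^2\min\{1,m/R^2\})$, however much the clients compute or send. The hard losses are running maxima of partial sums, written in the Haar basis.
- **A computation lower bound.** With at least $320KR$ blocks, every randomized block-wise method has expected error $\tilde\Omega(LD^2\min\{1,m/(KR)\})$. The proof also applies to centralized methods such as Adam-mini.
- **Tightness.** A block-wise method that uploads one vector and one scalar per block in each round matches both bounds up to logarithms, under arbitrary heterogeneity.

Thus, up to logarithms, blocks of size $m$ multiply the worst-case number of rounds by $m$ without local steps. Local steps can reduce this factor to $\sqrt m$, and no further.

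## 2 Related Work

**• Lower Bounds in Federated Optimization.** Arjevani and Shamir (2015) split a quadratic chain between two machines and obtain an error of order $1/R^2$ under extensive local computation. Woodworth, Patel, and Srebro (2020) extend this to stochastic heterogeneous clients. We borrow their alternation argument. Section 4 shows that no quadratic on one block can give our bound.

**• Optimization in the $\ell_\infty$ Norm.** Frank–Wolfe, which on a box is sign descent with weight decay, has error $O(LD^2/T)$ after $T$ gradients (Jaggi 2013; Xie and Li 2024). Guzmán and Nemirovski (2015) prove that this is optimal up to a logarithm, and Diakonikolas and Guzmán (2020) treat randomized and parallel methods. We use their device of a locally smoothed maximum. None of these bounds depends on a block size.

**• Coordinate-Wise and Block-Wise Adaptivity.** Xie, Mohamadi, and Li (2025) prove upper bounds for block-wise Adam, and Xie et al. (2025) compare the relevant smoothness notions. Coordinate-wise methods have been separated from Euclidean gradient methods in the nonsmooth convex case (Levy and Duchi 2019). They have also been separated from SGD in the nonconvex case (Jiang, Maladkar, and Mokhtari 2025; Tao, Yu, and Zhang 2026). We know of no earlier lower bound in terms of block size for smooth convex losses, or for unlimited local computation.

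## 3 FL Problem Setup

There are $N$ clients, and the objective is

$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .$$

The coordinates are partitioned into $B$ blocks of size $m$, so $d=Bm$. We write $x_b$ for block $b$ of $x$.

**Definition 1 (Block-wise method).** The server and each client hold a list of vectors, initially $\{0\}$.

1. At any time, a party may add a vector $x$ such that, for every $b$, the block $x_b$ lies in the span of the $b$-th blocks of its list.
2. At most $K$ times per round, client $i$ may evaluate $f_i$ and $\nabla f_i$ at a vector of its list and add the gradient.
3. At the end of a round, the parties may share everything they hold.

After $R$ rounds the server outputs a vector $\hat x$ from its list. All choices may be arbitrary measurable functions of past observations and random bits.

The class allows momentum, control variates, decoupled weight decay and the global correction $\alpha\Delta_G$ of FedAdamW. It contains FedAvg, SCAFFOLD and local Adam-mini. It also contains FedAdamW whenever the second moment is kept constant within each block during the round. For $m=1$ it contains AdamW and the published FedAdamW.

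## 4 Challenges of Block-Wise Lower Bounds

**Challenge 1: Rescaling gains nothing.** Spreading each coordinate of a known hard instance over a block divides $D^2$ by $m$, but multiplies $L$ by $m$. We need the minimizer to be flat while differences of gradients stay small in $\ell_1$.

**Challenge 2: Quadratics are too easy.** Let $f$ be a convex quadratic on one block, with Hessian $H$. Averaging $\xi^\top H\xi\le L$ over sign vectors $\xi$ gives $\operatorname{tr}H\le L$. Hence at most $k$ eigenvalues exceed $L/k$. Consider a residual polynomial that vanishes at those eigenvalues and has a degree-$k$ Chebyshev factor for $[0,L/k]$. It shows that conjugate gradients has error $O(mLD^2/k^3)$ after $2k$ steps. This classical deflation argument limits such instances to a bound of order $m/R^3$.

**Challenge 3: Blocks advance in parallel.** One gradient can reveal a new direction in every block, and the method can rescale each block separately. A bound of order $m/(KR)$ must prevent this.

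## 5 Our Constructions

### (Q1) How can a flat minimizer be hidden behind sparse gradients?

Let $Z_p=\zeta_1+\dots+\zeta_p$ be the partial sums of a hidden sequence. Client 1 wants $Z_p\ge a$ for all odd $p$. Client 2 wants $Z_p\le0$ for all even $p$. Each pays for its largest violation, so the gradients are mixtures of step functions.

Step functions are sparse in the Haar basis. The common solution $(a,-a,a,\dots)$ is flat in the same basis. We smooth the two maxima by an entropy on each Haar level, in a way that still reveals only one entry of $\zeta$ per round.

### (Q2) How can each gradient be made to help only a few blocks?

In every block, the first gradient ties a useful flat direction to a harmful single coordinate. A block-wise method cannot separate the two until it sees a second direction in that block. We penalize the harmful coordinates through a smoothed maximum with independent exponential offsets. By memorylessness, each query separates at most two new blocks on average.

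### (Q3) How can both bounds be matched?

Rescale $x$ by $\sqrt mD$ and the losses by $mLD^2$. Let $|\cdot|$ be the Euclidean norm on a block, and let $\Pi$ be the projection onto its unit ball. In Algorithm 1, every operation except gradient evaluation is applied to each block separately. Each averaging step takes one round.

> **Algorithm 1:** $\mathrm{Stage}(x^0,n)$
>
> 1. **Average** the gradients at $x^0$ and set $c_i=\nabla f_i(x^0)-\nabla f(x^0)$.
> 2. Set $z_i=x^0$, $S_i=0$, $\theta=0$, $t=0$, $\nu=1/(Bn)$ and $\phi(S)=\nu\cosh(|S|/4)$.
> 3. Repeat for $n$ epochs:
>    - Set $v_i=\phi(S_i)$ and $p_i=\nabla\phi(S_i)$. **Average** them to get $\bar v$ and $\bar p$.
>    - Set $\Phi=\sqrt{|\theta|^2+\bar v^2}$, $w=\theta/\Phi$ and $\lambda_i=(\bar vp_i-v_i\bar p)/\Phi$.
>    - Repeat $K$ times: set $t\leftarrow t+1$, $g_i=\nabla f_i(z_i)-c_i$, $u_i=\Pi\big(w-(g_i+\lambda_i)/v_i\big)$ and $z_i\leftarrow(1-\tfrac1t)z_i+\tfrac1tu_i$.
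>    - Let $\delta_i$ be the mean of these $K$ vectors $u_i$, minus $w$. **Average** $v_i\delta_i$ to get $\Delta$.
>    - Set $\theta\leftarrow\theta+\Delta$ and $S_i\leftarrow S_i+\delta_i-\Delta/\bar v$.
> 4. **Average** the $z_i$ and return the result.

Starting from $0$, we run consecutive stages with $n=1,2,4,\dots,2^{\lfloor\log_2(R/8)\rfloor}$. The vector $S_i$ records the drift of client $i$, and the learning rate $1/v_i$ falls exponentially on blocks where that drift grows.

Several ingredients are borrowed. The control variates come from SCAFFOLD (Karimireddy et al. 2020). The inner loop follows Frank–Wolfe and communication sliding (Lan, Lee, and Zhou 2020). Letting exponential weights set the primal metric is inspired by Sherman (2017).

## 6 Theoretical Analysis

Below, $c$ and $C$ denote positive absolute constants, and "smooth" always has the following meaning.

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex, and $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le L\|x-y\|_\infty$ for all $x,y\in\mathbb R^d$.

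**Assumption 2 (Bounded minimizer).** The function $f$ has a minimizer $x^\star$ with $\|x^\star\|_\infty\le D$. We write $f^\star=f(x^\star)$.

### 6.1 Lower Bounds

**Theorem 1 (Communication).** *Let $1\le R\le\max\{m/4,\,d/10\}$. There are two clients satisfying Assumptions 1 and 2 on which every block-wise method, for every $K$, has*

$$f(\hat x)-f^\star\ \ge\ \frac{c\,mLD^2}{m+R^2+R\min\{m,R\}\log^3(2R)} .$$

*The clients have bounded gradients and a common minimizer. If $R\le m/4$, both depend only on the first block.*

The proof is in **Appendix B**. The last clause shows that an exactly block-diagonal Hessian does not justify one learning rate per block. On that instance, block-wise methods keep an error of order $LD^2$ for $\tilde\Omega(\sqrt m)$ rounds. Sign descent with weight decay, applied to the averaged gradient, has error $O(LD^2/R)$.

**Theorem 2 (Computation).** *Let $B\ge320KR$. For every randomized block-wise method there are two identical clients satisfying Assumptions 1 and 2 on which*

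$$\mathbb E f(\hat x)-f^\star\ \ge\ \frac{c\,mLD^2}{(m+KR)\log(2KR)} .$$

The proof is in **Appendix C**.

### 6.2 Convergence Analysis

**Theorem 3.** *Under Assumptions 1 and 2, for every $N$, $K\ge1$ and $R\ge8$, the method of Section 5 is block-wise and uses at most $R$ rounds. Each client uploads at most $d+B$ numbers per round, and*

$$f(\hat x)-f^\star\le C\,mLD^2\Big(\frac{\log^2(2BR)}{R^2}+\frac{\log(2KR)}{KR}\Big).$$

The proof is in **Appendix D**. Returning $0$ has error at most $LD^2/2$, so the three theorems give the minimax rate.

**Corollary 1.** *Let $B\ge320KR$. Over all $N$ and all instances satisfying Assumptions 1 and 2, the minimax expected error of block-wise methods is $LD^2\min\{1,\,m/R^2+m/(KR)\}$, up to factors polylogarithmic in $BKR$.*

### 6.3 The In-Round Refresh of FedAdamW

Algorithm 2 of Liu et al. starts each round from the block means and then adds local squared gradients coordinate by coordinate. For $m>1$, Theorems 1 and 2 do not cover it. It fails to beat them for a simpler reason.

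**Proposition 1.** *Fix $K$, $R$ and all hyperparameters of FedAdamW, with $\beta_1,\beta_2\in[0,1)$ and zero initialization. The supremum of its error over two-client instances satisfying Assumptions 1 and 2 is at least $LD^2/2$.*

The proof is in **Appendix E**. It is close to known examples for local normalization (Chen, Li, and Li 2020; Takezawa et al. 2025). It uses large client gradients, so it says nothing about hyperparameters tuned to a known gradient bound.

## 7 Conclusion

For convex $\ell_\infty$-smooth clients and sufficiently many blocks, one learning rate per block costs a factor $m$ in both terms of the optimal rate, up to logarithms. Block means save at most a factor of two per upload, while block-wise learning rates can require about $\sqrt m$ times as many rounds. These are worst-case statements and do not contradict the experiments of Liu et al. They show that an explanation of those experiments needs more than block-diagonal Hessians. Gradient noise, partial participation and nonconvex losses are not treated here.

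## Appendix A: Smoothing Tools

Auxiliary notation in Appendices B–E is local to each appendix. The first lemma is the smoothing principle of Nesterov (2005).

**Lemma 1.** *Let $\mathcal Y$ be compact and convex, and let $Q$ be an injective linear map. Let $\psi$ be $C^2$ near $\mathcal Y$, with $\delta^\top\nabla^2\psi(Y)\delta\ge\mu\|Q\delta\|_1^2$ for some $\mu>0$, all $Y\in\mathcal Y$ and all $\delta\in\operatorname{span}\mathcal Y$. Then*

$$F(x)=\max_{Y\in\mathcal Y}\{\langle QY,x\rangle-\psi(Y)\}$$

*is convex and $(1/\mu)$-smooth. Its maximizer $Y(x)$ is unique, and $\nabla F(x)=QY(x)$.*

*Proof.* Strict concavity gives uniqueness, and Danskin's theorem gives the gradient. Put $\delta=Y(x)-Y(x')$. Adding the two optimality conditions gives $\mu\|Q\delta\|_1^2\le\langle Q\delta,x-x'\rangle\le\|Q\delta\|_1\|x-x'\|_\infty$. ∎

Define the shifted entropy $\chi_n(t)=(t+1/n)\ln(1+nt)-t$. It satisfies $\chi_n(0)=0$ and $\chi_n''(t)=1/(t+1/n)$, and $0\le\chi_n'\le\ln(1+n)$ on $[0,1]$. If $y\ge0$ has at most $n$ entries and $\sum_jy_j\le1$, Cauchy–Schwarz gives

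$$\sum_j\chi_n''(y_j)\,\delta_j^2\ \ge\ \tfrac12\Big(\sum_j|\delta_j|\Big)^2. \tag{1}$$

For $z\in\mathbb R^n$ and $\eta>0$, let

$$\sigma_\eta(z)=\max_{y\ge0,\ \sum_j y_j\le1}\Big\{\langle y,z\rangle-\frac{\eta}{\ln(1+n)}\sum_j\chi_n(y_j)\Big\}.$$

**Lemma 2.** *The function $\sigma_\eta$ is convex and $(2\ln(1+n)/\eta)$-smooth, and*

$$\max\{0,\max z-\eta\}\le\sigma_\eta(z)\le\max\{0,\max z\}.$$

*Moreover, $\partial_j\sigma_\eta(z)=0$ if $z_j<0$ or $z_j<\max z-\eta$. The value and gradient at $z$ are determined by the indices and values of the entries with $z_j\ge\max z-\eta$.*

*Proof.* Smoothness follows from (1) and Lemma 1. The penalty lies in $[0,\eta]$ and vanishes at $y=0$, which gives the two bounds. Suppose the maximizer has $y_j>0$. If $z_j<0$, decreasing $y_j$ improves the objective. If $z_j<\max z-\eta$, moving mass from $j$ to a largest entry improves it, because the penalty's partial derivatives lie in $[0,\eta]$. Such entries therefore have $y_j=0$ and can be deleted from the maximization. ∎

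## Appendix B: Proof of Theorem 1

### Step 1: The embedding

Let $n=2^J$ and $M=Gn$, and cut $\{1,\dots,M\}$ into $G$ segments of length $n$. Let $I$ range over the dyadic intervals of lengths $2,4,\dots,n$ inside the segments. For $Y\in\mathbb R^M$, let $\omega_I(Y)$ be the mean of $Y$ on the left half of $I$ minus its mean on the right half.

The orthogonal Haar transform $W$ has one coefficient $n^{-1/2}\sum_rY_r$ for each segment and one coefficient $\frac12\sqrt{|I|}\,\omega_I(Y)$ for each $I$. Hence

$$\|WY\|_1\le\sqrt G\,\|Y\|_2+\sum_{j=1}^JA_j(Y),\qquad A_j(Y)=2^{j/2-1}\sum_{|I|=2^j}|\omega_I(Y)|. \tag{2}$$

Let $s=(1,-1,1,\dots)\in\mathbb R^M$.

**Lemma 3.** *One can choose $n\le m$, an even $M$ with $R<M\le5R$, and $Q\in\mathbb R^{d\times M}$ with orthonormal columns, each supported in one block, such that*

$$\|Qs\|_\infty\le2\sqrt{n/m},\qquad \|QY\|_1\le\|WY\|_1+2\sqrt{m/n}\,|\langle s,Y\rangle| . \tag{3}$$

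*If $R\le m/4$, all columns lie in the first block.*

*Proof.* Suppose $R\le m/4$. Take $G=1$ and let $n$ be the least power of two above $R$, so that $2\le n\le2R\le m/2$. Put $\hat s=s/\sqrt n$ and $u=\mathbf 1/\sqrt{m-n}\in\mathbb R^{m-n}$. In the first block, set

$$QY=\big(W(Y-\langle\hat s,Y\rangle\hat s),\ \langle\hat s,Y\rangle u\big).$$

This map is an isometry, and $Qs=(0,\sqrt n\,u)$. Both $\|W\hat s\|_1$ and $\|u\|_1$ are at most $\sqrt m$, so (3) holds.

Otherwise $m/4<R\le d/10$. Let $n$ be the largest power of two not exceeding $m$. Let $M$ be the least multiple of $\max\{n,2\}$ above $R$. Then $M\le5R$ and $G\le10R/m\le B$. Let $Q$ place the Haar coefficients of segment $k$ in block $k$. Then $\|QY\|_1=\|WY\|_1$ and $\|Qs\|_\infty\le\sqrt2\le2\sqrt{n/m}$. ∎

### Step 2: A regularizer that does not increase under truncation

Let $\mathcal C=\{Y:1\ge Y_1\ge\dots\ge Y_M\ge0\}$, and let $\mathbf 1_p$ be the indicator vector of $\{1,\dots,p\}$. With $1\le p\le M$, define two subsets of $\mathcal C$:

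$$\mathcal Y_1=\operatorname{conv}\big(\{0\}\cup\{\mathbf 1_p:p\text{ odd}\}\big),\qquad \mathcal Y_2=\operatorname{conv}\big(\{0\}\cup\{\mathbf 1_p:p\text{ even}\}\big).$$

Checking the vertices gives

$$\langle s,Y\rangle=Y_1\ \text{ on }\operatorname{span}\mathcal Y_1,\qquad \langle s,Y\rangle=0\ \text{ on }\operatorname{span}\mathcal Y_2. \tag{4}$$

Let $P_p$ set all entries after position $p$ to zero. Define

$$\psi(Y)=\frac G2\|Y\|_2^2+\frac{2m}nY_1^2+\frac J2\sum_I|I|\,\chi_M(\omega_I(Y))+J^2\ln(1+M)\sum_rY_r .$$

**Lemma 4.** *Let $\Psi=GM/2+2m/n+2J^2M\ln(1+M)$. For every $Y\in\mathcal C$:*

*(a) $\delta^\top\nabla^2\psi(Y)\delta\ge\frac13\|Q\delta\|_1^2$ for $\delta$ in $\operatorname{span}\mathcal Y_1$ or $\operatorname{span}\mathcal Y_2$;*

*(b) $0\le\psi(P_pY)\le\psi(Y)\le\Psi$ for every $p\ge0$.*

*Proof.* Since $Y$ is nonincreasing, $0\le\omega_I(Y)\le Y_{\min I}-Y_{\max I}$. Thus the values $\omega_I(Y)$ on each level sum to at most $1$.

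For (a), apply (1) on each level. The third term of $\psi$ contributes at least $J\sum_jA_j(\delta)^2\ge(\sum_jA_j(\delta))^2$. Therefore

$$\delta^\top\nabla^2\psi(Y)\delta\ge G\|\delta\|_2^2+\frac{4m}n\delta_1^2+\Big(\sum_jA_j(\delta)\Big)^2\ge\frac13\Big(\sqrt G\|\delta\|_2+2\sqrt{\tfrac mn}\,|\delta_1|+\sum_jA_j(\delta)\Big)^2 .$$

By (2), (3) and (4), the last bracket is at least $\|Q\delta\|_1$.

For (b), each position $r$ lies in $J$ intervals, and $|\partial_r\omega_I|=2/|I|$ for each of them. The partial derivatives of the third term are thus at most $J^2\ln(1+M)$ in absolute value. On $\mathcal C$, the last two terms together have partial derivatives in $[0,2J^2\ln(1+M)]$. The first two terms also have nonnegative partial derivatives there. The points $0\le P_pY\le Y$ lie in the convex set $\mathcal C$, and $\psi(0)=0$. Integrating along the segments between them proves (b). ∎

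### Step 3: The clients

Set $a=\frac D2\sqrt{m/n}$, $\tau=a/(4\Psi)$ and $\gamma=L\tau/3$. Define

$$f_1(x)=\gamma\max_{Y\in\mathcal Y_1}\{aY_1-\langle QY,x\rangle-\tau\psi(Y)\},\qquad f_2(x)=\gamma\max_{Y\in\mathcal Y_2}\{\langle QY,x\rangle-\tau\psi(Y)\}.$$

By Lemmas 1 and 4(a), both are convex and $L$-smooth, with bounded gradients. The choice $Y=0$ shows that both are nonnegative.

Let $x^\star=aQs$. By (3), $\|x^\star\|_\infty\le D$. Since $\langle QY,x^\star\rangle=a\langle s,Y\rangle$ and $\psi\ge0$, identity (4) gives $f_1(x^\star)=f_2(x^\star)=0$. So $x^\star$ minimizes both clients.

### Step 4: One new direction per round

Let $V_p$ be the span of the first $p$ columns of $Q$. Each column lies in one block, so $V_p$ is closed under operation 1 of Definition 1.

We claim that $\nabla f_1(V_p)\subseteq V_p$ for odd $p$. Take $x\in V_p$ and let $Y$ be the maximizer in $f_1(x)$. Since $P_p\mathbf 1_q=\mathbf 1_{\min\{p,q\}}$, we have $P_pY\in\mathcal Y_1$. Replacing $Y$ by $P_pY$ changes neither $Y_1$ nor $\langle QY,x\rangle$, and it does not increase $\psi$. Uniqueness forces $Y=P_pY$, so $\nabla f_1(x)=-\gamma QY\in V_p$. The same argument gives $\nabla f_2(V_p)\subseteq V_p$ for even $p\ge0$.

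Suppose all lists lie in $V_{r-1}$ at the start of round $r$. One of $r-1$ and $r$ is odd and the other is even. Each client therefore stays in $V_{r-1}$ or in $V_r$, however many steps it takes. By induction, $\hat x\in V_R\subseteq V_{M-1}$.

### Step 5: The error

Use $Y=\mathbf 1_{M-1}$ in $f_1$ and $Y=\mathbf 1_M$ in $f_2$. The inner products cancel, because $\hat x$ is orthogonal to the last column of $Q$. Hence

$$f(\hat x)\ge\frac\gamma2(a-2\tau\Psi)=\frac{La^2}{48\Psi}=\frac{mLD^2}{192\,\big(M^2/2+2m+2J^2nM\ln(1+M)\big)} .$$

Substituting $M\le5R$, $n\le\min\{m,5R\}$ and $J\le\log_2(5R)$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Both clients hold $f$. Order their queries in one sequence, of length at most $T=2KR$, and let each query depend on all earlier answers. This only strengthens the method. Assume first that $m\ge2$.

### Step 1: The instance

We use $n=160T\le B$ blocks. In block $b$, let $e_b$ be the first coordinate vector. Let $u_b$ be the unit vector that is positive and constant on the other $m-1$ coordinates. Write

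$$\alpha_b=\langle e_b,x\rangle,\qquad\beta_b=\langle u_b,x\rangle,\qquad\ell(x)=\frac1n\sum_{b\le n}(\alpha_b+\beta_b).$$

Set $a=D\sqrt{m-1}$ and $\eta=a/(80n)$. Draw independent exponential offsets $o_b$ with mean $a/80$. Let $f=\gamma F$, where

$$F(x)=\Big(\sqrt{a^2+(a-\ell(x))^2}-a\Big)+\sigma_\eta\big((\alpha_b-o_b)_b\big)+\sigma_a\big((\beta_b-\alpha_b-a)_b\big).$$

The three terms are convex and nonnegative. They all vanish at $x^\star=a\sum_bu_b$, and $\|x^\star\|_\infty=D$.

Composing with a matrix whose rows have $\ell_1$ norm at most $r$ multiplies the smoothness constant by at most $r^2$. Here $r=1$ for the second term, and $r=1+\sqrt{m-1}\le2a/D$ for the other two. The three smoothness constants are therefore at most

$$\frac{4a}{D^2},\qquad\frac{160n\ln(1+n)}a,\qquad\frac{8a\ln(1+n)}{D^2}.$$

So $f$ is $L$-smooth if we define $\gamma$ by

$$\gamma a=\frac{(m-1)LD^2}{(160n+12(m-1))\ln(1+n)} . \tag{5}$$

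### Step 2: Few blocks are opened

At a query $x$, let $\mu=\max_b(\alpha_b-o_b)$. We disclose every $b$ with $\alpha_b-o_b\ge\mu-\eta$, together with its offset. By Lemma 2, this information determines $f(x)$ and $\nabla f(x)$. Call a block *open* once it has been disclosed, and *closed* until then.

We maintain the following invariant. Given the method's random bits and all disclosures, the offsets of closed blocks are independent. Each equals a known lower bound plus an exponential variable of mean $a/80$.

Process a query in two steps.

- First disclose a maximizing index and its offset. Ties involving a closed block have probability zero. For every other closed block, this conditions only on $o_b\ge\alpha_b-\mu$. Memorylessness preserves the invariant.
- Then disclose the remaining blocks with $o_b\le\alpha_b-\mu+\eta$. Each closed block already has a lower bound of at least $\alpha_b-\mu$. It therefore opens with probability at most $80\eta/a=1/n$. Staying closed only raises its lower bound, so the invariant is again preserved.

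Each query thus opens at most two blocks in expectation. Apply Markov's inequality to the number of open blocks and to the mean offset. With probability at least $1/2$, both of the following hold at the end:

$$\#\{\text{open blocks}\}\le8T=\frac n{20},\qquad\frac1n\sum_bo_b\le\frac a{20}. \tag{6}$$

### Step 3: Closed blocks force an error

We claim that, on a closed block $b$, every vector held by the method is parallel to $e_b+u_b$. By induction, a query has $\alpha_b=\beta_b$ there. The corresponding argument of $\sigma_a$ is then $-a<0$, so that term has zero gradient on the block. If the block stays closed, the $\sigma_\eta$ term also has zero gradient there. The first term contributes a multiple of $e_b+u_b$, which proves the claim.

In particular, $\hat x$ has $\alpha_b=\beta_b$ on all closed blocks. Suppose that (6) holds and $F(\hat x)<a/20$. Lemma 2 gives $\alpha_b\le o_b+\eta+a/20$ and $\beta_b-\alpha_b\le3a$ for every $b$. Consequently,

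$$\ell(\hat x)=\frac1n\sum_b\big(2\alpha_b+(\beta_b-\alpha_b)\big)\le2\Big(\frac a{20}+\frac a{80}+\frac a{20}\Big)+\frac{3a}{20}<\frac a2 .$$

The first term of $F$ then exceeds $(\sqrt5/2-1)a>a/20$, a contradiction.

Hence $\mathbb Ef(\hat x)\ge\gamma a/40$ on average over the offsets, and so also for some fixed offsets. With (5), this proves the theorem for $m\ge2$.

### The case $m=1$

Here a chain in the style of Guzmán and Nemirovski (2015) suffices. Take $n=T+1$, $\eta=D/(4n)$ and $\gamma=L\eta/(2\ln(1+n))$. The function $f(x)=\gamma\sigma_\eta\big((D-2j\eta-x_j)_{j\le n}\big)$ is $L$-smooth and nonnegative, and it vanishes at $D\mathbf 1$.

If $x_j=0$ for all $j>p$, Lemma 2 gives $\partial_jf(x)=0$ for all $j>p+1$. Thus $\hat x_n=0$, and $f(\hat x)\ge\gamma D/4=LD^2/(32n\ln(1+n))$. ∎

## Appendix D: Proof of Theorem 3

Let $\|x\|=\max_b|x_b|$, with dual norm $\|y\|_*=\sum_b|y_b|$. We have $\|x\|_\infty\le\|x\|$ and $\|y\|_*\le\|y\|_1$. After the rescaling in Section 5, each $f_i$ is therefore 1-smooth for this pair of norms, and $\|x^\star\|\le1$. All points $w$, $u_i$ and $z_i$ lie in the unit ball.

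Both $\Pi$ and $\nabla\phi$ multiply a block by a scalar, so the method is block-wise. We write $\mathbb E_i$ for the average over clients and $\mathbb E_k$ for the average over the steps of an epoch.

**Lemma 5.** *Fix one block and one epoch. Let $\bar v^+$ and $\Phi^+$ be computed from the updated $S_i$ and $\theta$. For every $|x|\le1$,*

$$\mathbb E_i\mathbb E_k\langle g_i,u_i-x\rangle\le\Phi-\Phi^++\langle\Delta,x\rangle .$$

*Proof.* The projection satisfies $\langle g_i+\lambda_i+v_i(u_i-w),\,u_i-x\rangle\le0$. Put $A=\mathbb E_iv_i|\delta_i|^2$. Averaging, and using $\mathbb E_i\lambda_i=0$ and Jensen's inequality, we obtain

$$\mathbb E_i\mathbb E_k\langle g_i,u_i-x\rangle\le-\mathbb E_i\langle\lambda_i,\delta_i\rangle-A-\langle\Delta,w-x\rangle . \tag{7}$$

Let $h_i=\delta_i-\Delta/\bar v$ and $A'=\mathbb E_iv_i|h_i|^2=A-|\Delta|^2/\bar v$. Each $h_i$ is a difference of two points of the unit ball, so $|h_i|\le2$.

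We have $|\nabla\phi|\le\phi/4$ and $\nabla^2\phi\preceq(\phi/16)\,\mathrm{Id}$. In particular, $\phi\le e^{1/2}v_i\le2v_i$ on the segment from $S_i$ to $S_i+h_i$. Taylor's theorem and Cauchy–Schwarz give

$$\bar v^+-\bar v\le\mathbb E_i\langle p_i,h_i\rangle+\frac{A'}{16},\qquad(\bar v^+-\bar v)^2\le\frac{\bar vA'}4 .$$

The definition of $\lambda_i$ gives $(\bar v/\Phi)\,\mathbb E_i\langle p_i,h_i\rangle=\mathbb E_i\langle\lambda_i,\delta_i\rangle$. Since $\Phi\ge\bar v$,

$$\begin{aligned}\Phi^+-\Phi\le\frac{(\Phi^+)^2-\Phi^2}{2\Phi}&=\langle w,\Delta\rangle+\frac{\bar v}\Phi(\bar v^+-\bar v)+\frac{|\Delta|^2+(\bar v^+-\bar v)^2}{2\Phi}\\&\le\langle w,\Delta\rangle+\mathbb E_i\langle\lambda_i,\delta_i\rangle+\frac{3A'}{16}+\frac{|\Delta|^2}{2\bar v}.\end{aligned}$$

The last two terms sum to at most $A$. Combining this with (7) proves the lemma. ∎

Summing over a stage gives, for each block,

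$$\sum_{\text{epochs}}\mathbb E_i\mathbb E_k\langle g_i,u_i-x\rangle\le\nu-\Phi_{\rm end}+\langle\theta_{\rm end},x\rangle\le\nu . \tag{8}$$

**Local progress.** Let $\tilde f_i=f_i-\langle c_i,\cdot\rangle$, so that $\mathbb E_i\tilde f_i=f$. Let $r_t=\tilde f_i(z_i)-\tilde f_i(x^\star)$ after step $t$. Smoothness and convexity give

$$t\,r_t\le(t-1)r_{t-1}+\langle g_i,u_i-x^\star\rangle+2/t .$$

Sum over $t$, average over clients, and apply (8) on every block. At the end of the stage,

$$\mathbb E_i\tilde f_i(z_i)-f^\star\le a_n:=\frac1{n^2}+\frac{2(1+\ln(nK))}{nK}. \tag{9}$$

**Client drift.** Since $g_i=\nabla f_i(z_i)-\nabla f_i(x^0)+\nabla f(x^0)-\nabla f(x^\star)$, we have $\|g_i\|_*\le4$. Taking $x=0$ in (8) gives $\bar v_{\rm end}\le\Phi_{\rm end}\le\nu+4n\le5n$ on each block. Hence $\mathbb E_i\cosh(\|S_i\|/4)\le5B^2n^2$. The map $t\mapsto\cosh(\sqrt t/4)$ is convex, so $(\mathbb E_i\|S_i\|^2)^{1/2}\le4\ln(10B^2n^2)$.

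The final $z_i$ is the mean of all vectors $u_i$ in the stage. It therefore equals $S_i/n$ plus a vector independent of $i$. The stage output $x^+=\mathbb E_iz_i$ satisfies

$$\big(\mathbb E_i\|z_i-x^+\|^2\big)^{1/2}\le\rho_n:=\frac{8\ln(10B^2n^2)}n . \tag{10}$$

**One stage.** Let $\varepsilon=f(x^0)-f^\star$ and $\varepsilon^+=f(x^+)-f^\star$. Convexity and $\mathbb E_i(x^+-z_i)=0$ give

$$f(x^+)\le\mathbb E_i\tilde f_i(z_i)+\mathbb E_i\langle\nabla f_i(x^+)-\nabla f_i(x^0),\,x^+-z_i\rangle .$$

A convex 1-smooth function satisfies the standard inequality

$$\|\nabla f_i(x)-\nabla f_i(x^\star)\|_*^2\le2\big(f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle\big).$$

Its right side averages to $2(f(x)-f^\star)$. Together with (9) and (10), this yields $\varepsilon^+\le a_n+\rho_n(\sqrt{2\varepsilon^+}+\sqrt{2\varepsilon})$. Young's inequality then gives

$$\varepsilon^+\le\varepsilon/8+2a_n+18\rho_n^2 .$$

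**All stages.** The initial error is at most $1/2$. Let $n_\star$ be the length of the last stage, so that $R/16<n_\star\le R/8$. A stage takes $2n+2\le4n$ rounds, so the total is at most $8n_\star\le R$. Since $n$ doubles while the inherited error is divided by $8$, unrolling the recursion gives

$$f(\hat x)-f^\star\le C\Big(\frac{\log^2(2BR)}{n_\star^2}+\frac{\log(2KR)}{Kn_\star}\Big).$$

Undoing the rescaling multiplies this bound by $mLD^2$. ∎

## Appendix E: Proof of Proposition 1

Let $x^{(1)}$ denote the first coordinate, and take

$$f_{1,2}(x)=\tfrac L2\big(x^{(1)}-D\big)^2\pm\mu\langle\mathbf 1,x\rangle .$$

Assumptions 1 and 2 hold for every $\mu$. Let $\mu\to\infty$. We show by induction over steps that the two local iterates have finite, opposite limits.

If this holds up to the current step, the gradients satisfy $g_i/\mu\to\pm\mathbf 1$. The bias-corrected first moments, divided by $\mu$, then have opposite limits. The second moments, divided by $\mu^2$, tend to the same positive multiple of $\mathbf 1$, and block averaging preserves this property. The normalized steps thus have finite, opposite limits. Weight decay is linear, and $\Delta_G\to0$ by the induction hypothesis, so the claim holds at the next step.

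Every global iterate therefore tends to $0$, and its error tends to $f(0)-f^\star=LD^2/2$. ∎
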